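# ℓ¹-Analysis Minimization and the Spectrum of the Cosupport: Which Operators Are the Worst?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genzel, Kutyniok, and März bounded the sample complexity of the $\ell^1$-analysis basis pursuit in terms of one generalized sparsity and two generalized cosparsities. The two cosparsities are the first two power sums of the eigenvalues of a single matrix. We determine what the whole spectrum of this matrix says about recovery. Up to lower-order terms, every analysis problem is at least as easy as the weighted $\ell^1$-problem that has these eigenvalues as weights. The resulting bound improves the original one whenever the non-zero eigenvalues are not all equal, sometimes from linear to logarithmic order in the dimension. We also prove a lower bound, given by the trace of a resolvent, and show that both bounds are asymptotically attained for every spectrum. Finally, when sparsity and cosparsity are proportional, we give a necessary and sufficient condition for the original bound to be asymptotically exact. The key step is a sharp geometric inequality: among all zonotopes whose generators have a given second-moment matrix, the rectangular box is farthest in mean square from a Gaussian vector.

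## 1 Introduction

Compressed sensing [CRT06, Don06] reconstructs a structured signal $x^*\in\mathbb R^n$ from $m\ll n$ linear measurements $y=Ax^*$. In the analysis model [CENR11, NDEG13], the structure is that many entries of $\Psi x^*$ vanish, where $\Psi\in\mathbb R^{N\times n}$ has rows $\psi_1,\dots,\psi_N$. The standard decoder is the *analysis basis pursuit*
$$\min_{x\in\mathbb R^n}\|\Psi x\|_1\quad\text{subject to}\quad Ax=y. \tag{BP}$$
For Gaussian $A$, it passes from failure to success as $m$ crosses the statistical dimension $\delta(\Psi,x^*)$ of a descent cone [ALMT14]. In general, no explicit formula for this number is available.

### 1.1 What Do the Generalized Cosparsities Measure?

Genzel, Kutyniok, and März [GKM21] found an explicit upper bound $\mathcal M\ge\delta$ that holds for every operator. It depends on the generalized sparsity $S=\|\Psi^{\mathsf T}\operatorname{sign}(\Psi x^*)\|^2$ and on two sums over the cosupport $\Lambda=\{k:\langle\psi_k,x^*\rangle=0\}$:
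$$\bar L=\sum_{k\in\Lambda}\|\psi_k\|,\qquad L=\sum_{k,l\in\Lambda}\frac{\langle\psi_k,\psi_l\rangle^2}{\|\psi_k\|\,\|\psi_l\|}.$$
These sums have a common source:
$$\bar L=\operatorname{tr}Q,\qquad L=\operatorname{tr}Q^2,\qquad\text{where}\quad Q:=\sum_{k\in\Lambda}\frac{\psi_k\psi_k^{\mathsf T}}{\|\psi_k\|}. \tag{1.1}$$

Two moments can be too little information. Let $\Psi$ consist of $n/2$ mutually orthogonal pairs of unit vectors, each pair at an angle of $60^\circ$. If $\Psi x^*$ has one non-zero entry, then $\mathcal M\ge (n-2)/5$, although $O(\log n)$ measurements suffice (Subsection 3.1). This suggests our question:

> *What does the spectrum of $Q$ determine about the sample complexity of* (BP)*?*

We divide it into three parts.

- **(Q1)** *Worst case.* Which operator needs the most measurements for a given spectrum and sparsity?
- **(Q2)** *Best case.* How many measurements does the spectrum force?
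- **(Q3)** *Exactness.* When is $\mathcal M$ already asymptotically exact? This part is an open problem in [GKM21, Sec. 5.2].

### 1.2 Main Contributions and Overview

Theorem 2.2 places $\delta$ between two explicit spectral quantities, and Theorem 2.4 shows that neither can be improved asymptotically. This answers (Q1) and (Q2). The upper bound rests on Theorem 2.3, an extremal property of boxes among zonotopes. Theorem 2.5 answers (Q3) in the proportional regime.

Section 3 contains applications. Sections 4 and 5 discuss earlier work and remaining questions. The proofs are in Section 6 and the appendix.

### 1.3 General Notation

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. Throughout, $g\sim\mathcal N(0,I_n)$ and $\gamma\sim\mathcal N(0,1)$. Scalar functions act on symmetric matrices through their eigenvalues. For a closed convex set $C$, let $h_C$ be its support function and put
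$$D(C):=\mathbb E\operatorname{dist}^2(g,C).$$
The one-dimensional version of $D$ is the convex decreasing function
$$\varphi(t):=\mathbb E[|\gamma|-t]_+^2=(1+t^2)\operatorname{erfc}(t/\sqrt2)-\sqrt{2/\pi}\;t\,e^{-t^2/2},\qquad t\ge0.$$

## 2 Main Results

### 2.1 Model Setup and Notation

We assume that $\Psi$ has non-zero rows, that $\Psi x^*\neq0$, and that $\Lambda\ne\emptyset$. Write $\psi_k=c_ku_k$ with $c_k=\|\psi_k\|$. Sums over $k$ and $l$ run over $\Lambda$. The subdifferential of $\|\Psi\cdot\|_1$ at $x^*$ is a translated zonotope:
$$K=z_0+Z,\qquad z_0=\Psi^{\mathsf T}\operatorname{sign}(\Psi x^*),\qquad Z=\sum_k[-\psi_k,\psi_k].$$
Every $z\in K$ satisfies $\langle z,x^*\rangle=\|\Psi x^*\|_1>0$. Hence
$$0<S_*:=\min_{z\in K}\|z\|^2\le\|z_0\|^2=S.$$

The *sample complexity* is $\delta=\delta(\Psi,x^*)=D(\operatorname{cone}K)$. If $A$ has independent standard Gaussian entries, the following facts are known.

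- If $u>0$ and $m>(\sqrt\delta+u)^2+1$, then (BP) recovers $x^*$ with probability at least $1-e^{-u^2/2}$; see [GKM21, Cor. 6.5] and [ALMT14, Prop. 10.2].
- If $\varepsilon\in(0,1)$ and $m\le\delta-\sqrt{8n\log(4/\varepsilon)}$, then it does so with probability at most $\varepsilon$; see [ALMT14, Thm. II].

The sampling-rate function of [GKM21] can be written as
$$\mathcal M=n-d\,\Phi(S/L),\qquad d:=\frac{\bar L^2}{L},\qquad\Phi(\rho)=1-\min_{t\ge0}\{\rho t^2+\varphi(t)\}. \tag{2.1}$$
We check in Subsection 6.1 that this agrees with the original definition.

### 2.2 Spectral Sampling-Rate Functions

**Definition 2.1.** The *upper* and *lower spectral sampling-rate functions* are
$$\mathcal M_+:=\min_{\tau\ge0}\big\{\tau^2S+\operatorname{tr}\varphi(\tau Q)\big\},\qquad \mathcal M_-:=\operatorname{tr}\Big(I+\frac{2\bar L}{\pi S_*}\,Q\Big)^{-1}.$$

Computing $\mathcal M_+$ takes the eigenvalues of $Q$ and one scalar convex minimization. Computing $S_*$ is a box-constrained least-squares problem.

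**Theorem 2.2 (Spectral bounds).** *For every pair $(\Psi,x^*)$ as above,*
$$\big[\sqrt{\mathcal M_-}-2\big]_+^2\;\le\;\delta(\Psi,x^*)\;\le\;\mathcal M_+\;\le\;\mathcal M .$$
*The last inequality is strict unless all non-zero eigenvalues of $Q$ coincide.*

The stable and robust guarantee for sub-Gaussian measurements in [GKM21, Thm. 2.8] uses $\mathcal M$ only as an upper bound for the squared conic mean width, which is at most $\delta$. It therefore remains valid with $\mathcal M_+$ in place of $\mathcal M$.

The bound $\delta\le\mathcal M_+$ comes from the following inequality.

**Theorem 2.3 (Boxes are extremal).** *Let $(\psi_k)$ be finitely many non-zero vectors in $\mathbb R^n$. Put $Z=\sum_k[-\psi_k,\psi_k]$, and let $q_1,\dots,q_n$ be the eigenvalues of $Q=\sum_k\psi_k\psi_k^{\mathsf T}/\|\psi_k\|$. Then*
$$D(Z)\le\operatorname{tr}\varphi(Q)=D\Big(\prod_{i=1}^n[-q_i,q_i]\Big).$$
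*Equality holds if and only if any two of the $\psi_k$ are parallel or orthogonal.*

The inequality does not come from an inclusion. The two bodies have the same mean width, so neither can properly contain a rotation of the other.

### 2.3 Optimality of the Spectral Bounds

Since $Qx^*=0$, the spectrum of $Q$ always contains zero. There is no other restriction on it beyond $Q\succeq0$ and $Q\neq0$.

**Theorem 2.4 (Both bounds are attained).** *Fix $0=q_1\le\dots\le q_n$ with $q_n>0$, and fix $S>0$. Define $\mathcal M_\pm$ from these data, with $S_*=S$.*

1. *Let $\Psi_\square$ have the rows $\sqrt S\,e_1$ and $q_ie_i$ for $q_i>0$. Then $(\Psi_\square,e_1)$ has these data, and*
$$\delta(\Psi_\square,e_1)\ge\big[\sqrt{\mathcal M_+}-2\big]_+^2.$$
2. *Let $\mathcal C_j$ be the class of pairs in dimension $jn$ whose spectrum consists of $j$ copies of $(q_1,\dots,q_n)$ and whose two sparsity parameters both equal $jS$. Then*
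$$\lim_{j\to\infty}\frac1j\sup_{\mathcal C_j}\delta=\mathcal M_+,\qquad\lim_{j\to\infty}\frac1j\inf_{\mathcal C_j}\delta=\mathcal M_- .$$

Together with Theorem 2.2, part 1 gives $\sqrt{\delta(\Psi,x^*)}\le\sqrt{\delta(\Psi_\square,e_1)}+2$ for every pair with this spectrum and sparsity.

> *For a given spectrum and generalized sparsity, ordinary weighted $\ell^1$-minimization is the hardest analysis problem, up to lower-order terms.*

### 2.4 When Is the Original Sampling-Rate Function Exact?

Define the *orthogonality defect*
$$\Delta:=\frac1{\bar L}\sum_kc_k\Big[1-\frac{\bar L}{L}\sum_lc_l\langle u_k,u_l\rangle^4\Big]_+\in[0,1].$$
It is invariant under scaling of $\Psi$ and can be read off from the Gram matrix. Lemma 6.3 shows that a small defect forces $Z$ to be close to a cube.

**Theorem 2.5 (Asymptotic exactness).** *Consider a sequence of pairs $(\Psi,x^*)$ such that $d/\sqrt n\to\infty$ and $S/L$ stays in a compact subset of $(0,\infty)$. Then*
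$$\mathcal M-\delta=o(d)\qquad\Longleftrightarrow\qquad\Delta\to0\quad\text{and}\quad S_*/S\to1 .$$

In this regime $n-\mathcal M$ is of order $d$. The left-hand condition thus says that $\mathcal M$ predicts the number of saved measurements to leading order.

**Remark 2.6.** Suppose that the cosupport rows have equal norms and that $|\langle u_k,u_l\rangle|\le\vartheta<1$ for $k\neq l$. With $\Sigma=\sum_{k\ne l}\langle u_k,u_l\rangle^2$, the definition gives
$$(1-\vartheta^2)\frac{\Sigma}{|\Lambda|+\Sigma}\le\Delta\le\frac{\Sigma}{|\Lambda|+\Sigma}.$$
For the lower bound, drop the positive part. For the upper bound, keep only $l=k$. Thus, for fixed $\vartheta$, we have $\Delta\to0$ exactly when $\Sigma=o(|\Lambda|)$. Since $|\Lambda|+\Sigma\ge|\Lambda|^2/\operatorname{rank}Q$, any fixed redundancy factor above one within the cosupport rules out exactness.

## 3 Applications

In this section, $s=\|\Psi x^*\|_0$.

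### 3.1 Non-Tight Frames

Let $\Psi$ have unit rows and frame bounds $b_-\le b_+$. Suppose that $s':=b_+s/b_-^2\le n$. We claim that
$$\mathcal M_+\le2s'\log(en/s'). \tag{3.1}$$
Indeed, $S\le b_+s$ and $Q\succeq b_-I-Q'$, where $Q'\succeq0$ has trace $s$. By convexity, $\varphi(\tau[b_--\lambda]_+)\le\varphi(\tau b_-)+\lambda/b_-$ for $\lambda\ge0$. Weyl's monotonicity principle now gives
$$\operatorname{tr}\varphi(\tau Q)\le n\varphi(\tau b_-)+s/b_-.$$
To obtain (3.1), choose $\tau b_-=\sqrt{2\log(n/s')}$ and use $\varphi(t)\le e^{-t^2/2}$.

In contrast, $\mathcal M\ge n-d=\min_\lambda\|I-\lambda Q\|_F^2$. Suppose that $\Psi^{\mathsf T}\Psi$ has the eigenvalues $b_-$ and $b_+$, each with multiplicity $n/2$. As $Q$ differs from this matrix by rank at most $s$, it keeps at least $n/2-s$ copies of each. Hence
$$\mathcal M\ge\Big(\frac n2-s\Big)\frac{(b_+-b_-)^2}{b_+^2+b_-^2}.$$
The example of Subsection 1.1 has $b_-=1/2$ and $b_+=3/2$.

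### 3.2 Total Variation

Let $\Psi$ be the one-dimensional difference operator and let $s=o(n)$. Then $\sqrt2\,Q$ is the Laplacian of $s+1$ disjoint paths. A path with $n'$ vertices has eigenvalues $4\sin^2(\pi j/2n')$ for $0\le j<n'$. For every decreasing $\chi\ge0$, comparison of sums and integrals gives
$$0\le\operatorname{tr}\chi(Q)-n\int_0^1\chi\big(2\sqrt2\sin^2\tfrac{\pi y}2\big)\,dy\le(s+1)\chi(0).$$
Moreover, $S\le4s$, $\bar L\le\sqrt2\,n$, and $L\ge3n-4s-4$. Taking $\tau=(n/s)^{2/5}$ in the definition of $\mathcal M_+$, we obtain
$$\mathcal M\ge\big(\tfrac13-o(1)\big)n,\qquad\mathcal M_+=O(s^{1/5}n^{4/5}),\qquad\mathcal M_-\ge\frac{n}{\sqrt{1+8n/(\pi S_*)}}.$$
The spectral bound is thus sublinear where $\mathcal M$ is not. It remains weaker than the operator-specific bound $O(\sqrt{sn}\log n)$ of [CX15].

Now take the dense-jump signal with $x_j^*=(-1)^{j-1}$ for $j\le s$ and $x_j^*=0$ otherwise. The first $s$ coordinates of every subgradient have moduli $1,2,\dots,2$, so $S_*\ge4s-3$. For $1\ll s\ll n$, Theorem 2.2 yields
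$$\delta\ge(1-o(1))\sqrt{\pi sn/2}.$$
This is the square-root barrier of Cai and Xu, with the constant $\sqrt{\pi/2}$ in place of the $\pi/16$ in Theorem 3.1 of the arXiv version of [CX15].

### 3.3 Signals of High Complexity

In the experiments of [GKM21, Sec. 3.1.2], $\mathcal M$ becomes more accurate as the sample complexity grows. Theorem 2.2 gives a quantitative form of this observation. We have $n-\mathcal M_-\le2\bar L^2/(\pi S_*)$, while [GKM21, Prop. 2.7] states that $n-\mathcal M\ge2\bar L^2/(\pi(S+L))$. Therefore
$$n-\mathcal M\le n-\delta\le\frac{S+L}{S_*}\,(n-\mathcal M)+4\sqrt n .$$
The factor tends to one if $S/L\to\infty$ and $S_*/S\to1$.

If $Q$ is a multiple of a projection and $S_*=S$, the factor can be replaced by $\pi/2$ at every sparsity. In that case $n-\mathcal M_-=\bar L^2/(L+\pi S/2)$.

## 4 Related Literature

### 4.1 Sampling-Rate Bounds

The closest work is [GKM21]. Its proof contains the inequality of Theorem 2.3 when $Q$ is a multiple of a projection, and we borrow its use of clipped Gaussian variables as dual coordinates. There, the $k$-th coordinate is a function of $\langle\psi_k,g\rangle$. To reach the whole spectrum, we change both the direction and the clipping level of each coordinate, and couple them through a matrix fixed-point equation.

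Other generic upper bounds use frame bounds [KR15, KRZ15] or condition numbers [ALW20]. In [TD23], a bound on the statistical dimension is used to choose weights. For total variation, there are specialized upper bounds [CX15, GMS22] and lower bounds [CX15, DHA19]. We know of no earlier explicit lower bound that applies to all operators and is attained for every spectrum.

Like [GKM21], we pass from $\operatorname{cone}K$ to a single dilate of $K$, following [ALMT14]. The error of this step is studied in [ALMT14, FM14, DHAL19]. We include a short proof of the crude estimate that we need.

### 4.2 Inequalities for Zonoids

For zonoids with an *isotropic* generating measure, cubes are known to minimize the volume [Bal91, LYZ04] and the intrinsic volumes [HS11]. Theorem 2.3 belongs to this family, but it concerns a Gaussian functional and an arbitrary matrix $Q$. Since $D$ is not affinely invariant, a change of coordinates does not reduce it to the isotropic case. Our fixed-point equation is in the spirit of Lewis's change of density [Lew78].

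## 5 Discussion and Outlook

The spectrum of $Q$ confines the sample complexity to an interval with explicit, asymptotically attained endpoints. The interval can be wide, as for total variation. Theorem 2.4 shows that narrowing it requires information beyond the spectrum and the two sparsity parameters.

Three questions remain open.

- *Success probabilities.* Does $\Psi_\square$ minimize the probability of recovery for each fixed $m$?
- *Bounded redundancy.* Our operators attaining $\mathcal M_-$ have exponentially many rows. What is the lower endpoint when $N/n$ is bounded?
- *Very low sparsity.* Theorem 2.5 does not cover $S/L\to0$, where one would ask whether $\mathcal M/\delta\to1$.

## 6 Proofs of Main Results

Subsection 6.1 reduces the study of $\delta$ to that of $D(\tau Z)$. Subsection 6.2 proves Theorem 2.3, which is the main step. The remaining subsections prove the other theorems.

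### 6.1 Gaussian Tools

For $t\ge0$, set
$$F(t)=\mathbb P(|\gamma|\le t),\qquad\bar F=1-F,\qquad f=F',\qquad a(t)=\mathbb E[|\gamma|-t]_+=f(t)-t\bar F(t),$$
$$p(t)=F(t)/t,\qquad\ell=\bar F/a,$$
with $p(0)=\sqrt{2/\pi}$. Then $a'=-\bar F$, $\varphi'=-2a$, and $\varphi=\bar F-ta$.

The minimum in (2.1) is therefore attained where $a(t)/t=\rho$, and its value is $\bar F(t)$. Thus $\Phi(\rho)=F(t)$ at this $t$, which is the definition in [GKM21].

For $t>0$, let $w_t(y)=\operatorname{sign}(y)\min\{|y|/t,1\}$. Integration by parts gives $\mathbb E\,\gamma w_t(\gamma)=p(t)$. Let $r(t)>0$ be the $L^2$-norm of $w_t(\gamma)-p(t)\gamma$. Since $|\gamma-tw_t(\gamma)|=[|\gamma|-t]_+$,
$$\varphi=1-2tp+t^2(p^2+r^2)=\bar F^2+t^2r^2. \tag{6.1}$$
Hence $t^2r^2=F\bar F-ta$, that is,
$$r^2=\kappa\,a\,p^2,\qquad\kappa:=\frac{\ell-1/p}{F}>0. \tag{6.2}$$

We use two standard facts. First, suppose that the Hermite expansions of $w$ and $w'$ contain only degrees at least $j$. For unit vectors $v,v'$, Mehler's formula and Cauchy–Schwarz give
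$$\big|\mathbb E\,w(\langle v,g\rangle)\,w'(\langle v',g\rangle)\big|\le|\langle v,v'\rangle|^j\,\|w(\gamma)\|_{L^2}\|w'(\gamma)\|_{L^2}. \tag{6.3}$$
If $j\ge2$, then $w(\langle v,g\rangle)$ is also orthogonal to every affine function of $g$.

Second, for a compact convex set $C$ and every vector $y$,
$$\operatorname{dist}^2(g,C)\ge2\langle g,y\rangle-\|y\|^2-2h_C(y). \tag{6.4}$$
Equality holds for the residual $y=g-\Pi_C(g)$, where $\Pi_C$ is the metric projection. The residual is a $1$-Lipschitz function of $g$, and it is odd if $C=-C$.

**Lemma 6.1.** *Let $U=\inf_{\tau\ge0}D(\tau K)$. Then:*

1. $\delta\le U\le(\sqrt\delta+2)^2$.
2. $\tau^2S_*+D(\tau Z)\le D(\tau K)\le\tau^2S+D(\tau Z)$ *for all $\tau\ge0$.*

*Proof.* (1) The first inequality is clear. For the second, let $d_1$ and $d_2$ be the distances from $g$ to $\bigcup_{0\le t\le\tau}tK$ and $\bigcup_{t\ge\tau}tK$. Since $t\mapsto\operatorname{dist}(g,tK)$ is convex,
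$$\min\{d_1,d_2\}=\operatorname{dist}(g,\operatorname{cone}K),\qquad\max\{d_1,d_2\}=\operatorname{dist}(g,\tau K).$$
The mean of $d_1-d_2$ is continuous in $\tau$, is non-negative at $\tau=0$, and tends to $-\infty$ because $0\notin K$. Choose $\tau$ where it vanishes. As $d_1-d_2$ is $2$-Lipschitz in $g$, the Gaussian Poincaré inequality gives $\|d_1-d_2\|_{L^2}\le2$. The triangle inequality in $L^2$ proves the claim.

(2) The residual $h=g-\Pi_{\tau Z}(g)$ has mean zero. The point $\tau z_0+\Pi_{\tau Z}(g)\in\tau K$ thus gives the upper bound.

For the lower bound, let $z_*$ be the shortest vector in $K$. Then $\langle z,z_*\rangle\ge S_*$ for all $z\in K$, so
$$h_{\tau K}(h-\tau z_*)\le\tau\langle z_0,h\rangle+h_{\tau Z}(h)-\tau^2S_*.$$
Apply (6.4) with $C=\tau K$ and $y=h-\tau z_*$, and take expectations. ∎

### 6.2 Proof of Theorem 2.3 (Boxes Are Extremal)

Define
$$T=\frac p{\sqrt a},\qquad G(t)=tT(t)=\frac{F(t)}{\sqrt{a(t)}},\qquad y_\theta=a^{3/2}\Big(\frac1p+\ell-\theta F\Big).$$
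The following scalar facts are proved in Appendix A.1.

**Lemma 6.2.**

1. *$T$ is increasing. In particular, $G$ is an increasing homeomorphism of $[0,\infty)$.*
2. *$\kappa(t)\le1/F(1)$ for all $t>0$.*
3. *For $0\le\theta\le1/F(1)$, the function $y_\theta\circ a^{-1}$ is strictly convex on $(0,a(0))$.*

**Step 1: A self-consistent threshold matrix.** We claim that there are $X\succeq0$ and numbers $t_k>0$ such that
$$G(X)=\sum_kc_kT(t_k)\,u_ku_k^{\mathsf T},\qquad a(t_k)=\langle u_k,a(X)u_k\rangle\quad\text{for all }k. \tag{6.5}$$
Let $q$ be the largest eigenvalue of $Q$. Given numbers $t_k\in[0,q]$, define $X$ by the first equation. Then $G(X)\preceq T(q)Q\preceq G(q)I$, so the spectrum of $X$ lies in $[0,q]$. The numbers $a^{-1}(\langle u_k,a(X)u_k\rangle)$ therefore lie in $[0,q]$ again.

This defines a continuous self-map of a cube, and Brouwer's theorem gives a solution of (6.5). Each $u_k$ lies in the range of $G(X)$, which is the range of $X$. Hence $t_k>0$.

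Below, a subscript $k$ on a scalar function denotes evaluation at $t_k$.

**Step 2: Selecting a point of $Z$.** By (6.5), the vectors $v_k=a(X)^{1/2}u_k/\sqrt{a_k}$ have unit length. Put
$$z=\sum_kc_k\,w_{t_k}(\langle v_k,g\rangle)\,u_k\in Z,$$
and write $w_{t_k}(\langle v_k,g\rangle)=p_k\langle v_k,g\rangle+R_k$. The linear part of $z$ is
$$\sum_kc_kT_k\,u_ku_k^{\mathsf T}a(X)^{1/2}g=G(X)a(X)^{1/2}g=F(X)g.$$
Since $w_{t_k}$ is odd, $R_k$ contains only Hermite degrees at least three. Therefore
$$D(Z)\le\mathbb E\|g-z\|^2=\operatorname{tr}\bar F(X)^2+\mathcal E,\qquad\mathcal E:=\mathbb E\Big\|\sum_kc_kR_ku_k\Big\|^2. \tag{6.6}$$

**Step 3: Bounding the non-linear part.** By (6.3),
$$\mathcal E\le\sum_{k,l}c_kc_lr_kr_l\,|\langle u_k,u_l\rangle|\,|\langle v_k,v_l\rangle|^3\le\sum_{k,l}c_kc_lr_kr_l\langle v_k,v_l\rangle^2. \tag{6.7}$$
By (6.2), $r_k=\sqrt{\kappa_k}\,T_ka_k$. Using $\sqrt{\kappa_k\kappa_l}\le(\kappa_k+\kappa_l)/2$ and then (6.5), we get
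$$\mathcal E\le\sum_{k,l}c_kT_k\kappa_k\,c_lT_l\,\langle u_k,a(X)u_l\rangle^2=\sum_kc_kT_k\kappa_k\,\langle u_k,(a^{3/2}F)(X)u_k\rangle. \tag{6.8}$$
Here we used $a^2G=a^{3/2}F$.

**Step 4: Comparison with the box.** Klein's trace inequality for the convex function $\varphi$ states that
$$\operatorname{tr}\varphi(Q)\ge\operatorname{tr}\varphi(X)+\operatorname{tr}\big(\varphi'(X)(Q-X)\big).$$
It follows from Jensen's inequality and the tangent-line bound in an eigenbasis of $X$. We have $\varphi'=-2a$ and
$$\varphi+2ta-\bar F^2=F\bar F+ta=G\,y_0.$$
Both equations in (6.5) now give
$$\operatorname{tr}\varphi(Q)\ge\operatorname{tr}\bar F(X)^2+\sum_kc_k\big(T_k\langle u_k,y_0(X)u_k\rangle-2a_k\big).$$
Together with (6.6) and (6.8), this yields
$$\operatorname{tr}\varphi(Q)-D(Z)\ge\sum_kc_k\big(T_k\langle u_k,y_{\kappa_k}(X)u_k\rangle-2a_k\big). \tag{6.9}$$

Under the spectral measure of $X$ at $u_k$, the function $a$ has mean $a(t_k)$. Lemma 6.2 and Jensen's inequality imply
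$$\langle u_k,y_{\kappa_k}(X)u_k\rangle\ge y_{\kappa_k}(t_k)=\frac{2a_k^{3/2}}{p_k}=\frac{2a_k}{T_k}.$$
Every summand in (6.9) is thus non-negative, which proves the inequality.

Suppose that equality holds. By strict convexity, each $u_k$ is an eigenvector of $X$, so $v_k=u_k$. Equality in (6.7) then forces $|\langle u_k,u_l\rangle|\in\{0,1\}$ for all $k,l$. Conversely, under this condition $Z$ is a rotation of $\prod_i[-q_i,q_i]$. ∎

### 6.3 Proof of Theorem 2.2 (Spectral Bounds)

Lemma 6.1 and Theorem 2.3, applied to $\tau Z$, give $\delta\le\mathcal M_+$.

To compare with $\mathcal M$, let
$$\xi(t)=\frac{1-\varphi(t)}t=2\int_0^1a(ty)\,dy.$$
Since $a''=f>0$, we have $\xi''>0$. Jensen's inequality with weights $q_i/\bar L$ gives
$$n-\operatorname{tr}\varphi(\tau Q)=\tau\sum_iq_i\,\xi(\tau q_i)\ge\tau\bar L\,\xi(\tau L/\bar L)=d\,\big(1-\varphi(\tau L/\bar L)\big).$$
Substituting $t=\tau L/\bar L$ and using (2.1), we obtain $\mathcal M_+\le\mathcal M$. The minimizer in (2.1) is positive, so the inequality is strict unless the non-zero $q_i$ coincide.

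For the lower bound, put $\beta=2\bar L/(\pi S_*)$ and $R=(I+\beta Q)^{-1}$. Cauchy–Schwarz gives
$$\mathbb E\,h_Z(Rg)=\sqrt{2/\pi}\sum_kc_k\|Ru_k\|\le\sqrt{\beta S_*\operatorname{tr}(QR^2)}.$$
Apply (6.4) with $C=\tau Z$ and $y=Rg$. For every $\tau\ge0$,
$$\tau^2S_*+D(\tau Z)\ge\operatorname{tr}(2R-R^2)+\tau^2S_*-2\tau\sqrt{\beta S_*\operatorname{tr}(QR^2)}\ge\operatorname{tr}(2R-R^2-\beta QR^2).$$
The last trace equals $\operatorname{tr}R=\mathcal M_-$. Lemma 6.1 completes the proof. ∎

### 6.4 Proof of Theorem 2.4 (Both Bounds Are Attained)

For $(\Psi_\square,e_1)$, the zonotope $Z$ is the box $\prod_i[-q_i,q_i]$, and $z_0$ is orthogonal to it. Thus $S_*=S$, and Lemma 6.1 gives $U=\mathcal M_+$ and part 1.

On $\mathcal C_j$, the spectral sampling-rate functions equal $j\mathcal M_\pm$. Theorem 2.2 and part 1 give the limit of the suprema. For the infima, it remains to find pairs in $\mathcal C_j$ with $\delta\le j\mathcal M_-+O(1)$.

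Let $Q$ now be the $jn\times jn$ diagonal matrix with the replicated spectrum and $Qe_1=0$. Let $\bar L=\operatorname{tr}Q$. Take $x^*=e_1$, one row $\sqrt{jS}\,e_1$, and the rows
$$\psi_\epsilon=2^{-jn}\sqrt{\bar L}\;Q^{1/2}\epsilon,\qquad\epsilon\in\{-1,1\}^{jn}.$$
Each $\psi_\epsilon$ is orthogonal to $e_1$ and has norm $2^{-jn}\bar L$. Their matrix (1.1) is $Q$, so this pair belongs to $\mathcal C_j$.

Define $\beta$ and $R$ as in Subsection 6.3, and set
$$V=\operatorname{tr}(QR^2),\qquad v_\epsilon=\frac{RQ^{1/2}\epsilon}{\sqrt V},\qquad\tau=\beta\sqrt{\frac{\pi V}{2\bar L}}.$$
The $v_\epsilon$ are unit vectors. The numbers $\beta$ and $\tau$ do not depend on $j$, while $V$ and $\bar L$ are proportional to $j$. Moreover, $\tau^2jS=\beta V$.

The point $\tau\sum_\epsilon\operatorname{sign}(\langle v_\epsilon,g\rangle)\psi_\epsilon$ of $\tau Z$ has linear part $\beta QRg=(I-R)g$. By (6.3), the second moment of its remainder is at most
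$$\frac{\tau^2\bar L}{V^3}\;\mathbb E_{\epsilon,\epsilon'}\Big[|\langle\epsilon,Q\epsilon'\rangle|\,|\langle\epsilon,QR^2\epsilon'\rangle|^3\Big],$$
where $\epsilon,\epsilon'$ are independent and uniform. Each bilinear form is a sum of $jn$ independent signs with bounded coefficients, so its $L^4$-norm is $O(\sqrt j)$. By Hölder's inequality, the displayed quantity is $O(1)$. Lemma 6.1 now gives
$$\delta\le\beta V+\operatorname{tr}R^2+O(1)=\operatorname{tr}R+O(1)=j\mathcal M_-+O(1).\qquad∎$$

### 6.5 Proof of Theorem 2.5 (Asymptotic Exactness)

Rescale $\Psi$ so that $L=\bar L=d$. Put
$$\rho_{kl}=\langle u_k,u_l\rangle,\qquad\mu_k=\sum_lc_l\rho_{kl}^2,\qquad\nu_k=\sum_lc_l\rho_{kl}^4\le\mu_k,$$
$$\Delta_1=\sum_kc_k|\mu_k-1|,\qquad\Delta_2=\sum_kc_k(\mu_k-\nu_k).$$
Since $\sum_kc_k\mu_k=\sum_kc_k=d$ and $d\Delta=\sum_kc_k[1-\nu_k]_+$,
$$\Delta_1\le2d\Delta,\qquad\Delta_2\le d\Delta,\qquad d\Delta\le\Delta_1+\Delta_2. \tag{6.10}$$
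Let $t$ be the minimizer in (2.1) for $\rho=S/L$. It stays in a compact subset of $(0,\infty)$, and
$$\mathcal M=t^2S+n-td\,\xi(t).$$

**Step 1: Exactness implies $\Delta_1=o(d)$.** Take $z=t\sum_kw_{t\mu_k}(\langle u_k,g\rangle)\psi_k\in tZ$. By (6.3) with $j=1$ and the arithmetic-geometric mean inequality,
$$\mathbb E\|z\|^2\le t^2\sum_kc_k\mu_k\,\mathbb E\,w_{t\mu_k}(\gamma)^2.$$
By (6.1), it follows that $\mathbb E\|g-z\|^2\le n-t\sum_kc_k\xi(t\mu_k)$. Using Lemma 6.1 and $\sum_kc_k(\mu_k-1)=0$, we get
$$\mathcal M-\delta\ge t\sum_kc_k\big(\xi(t\mu_k)-\xi(t)-t\xi'(t)(\mu_k-1)\big).$$
As $\xi''$ is positive and continuous, the right-hand side is at least
$$c\sum_kc_k\min\{|\mu_k-1|,|\mu_k-1|^2\},$$
where $c>0$ is uniform along the sequence. If $\mathcal M-\delta=o(d)$, Cauchy–Schwarz gives $\Delta_1=o(d)$.

**Step 2: Exactness implies $\Delta_2=o(d)$ and $S_*/S\to1$.** Now put $W_k=w_t(\langle u_k,g\rangle)$ and $z=t\sum_kW_k\psi_k$. By (6.3),
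$$\rho_{kl}\,\mathbb E\,W_kW_l\le p(t)^2\rho_{kl}^2+r(t)^2\rho_{kl}^4.$$
Hence
$$\mathbb E\|g-z\|^2\le n-td\,\xi(t)-t^2r(t)^2\Delta_2 .$$

Write the shortest vector of $K$ as $z_*=z_0+\sum_k\sigma_k\psi_k$ with $|\sigma_k|\le1$. For $\theta\in[0,1]$, the coefficients $W_k+\theta\sigma_k(1-|W_k|)$ still lie in $[-1,1]$. They define the point
$$z+t\big((1-\theta\lambda)z_0+\theta\lambda z_*\big)+t\theta\zeta\in tK,$$
where
$$\lambda=\mathbb E(1-|w_t(\gamma)|)\in(0,1),\qquad\zeta=\sum_k\sigma_k(1-|W_k|-\lambda)\psi_k.$$
The vector $\zeta$ is centered and even in $g$, so (6.3) with $j=2$ gives $\mathbb E\|\zeta\|^2\le d$. The vector $g-z$ is odd. All cross terms in the expected squared distance from $g$ to the above point therefore vanish. Convexity of the squared norm gives
$$\mathcal M-\delta\ge t^2\big(r(t)^2\Delta_2+\theta\lambda(S-S_*)-\theta^2d\big).$$

Suppose that $\mathcal M-\delta=o(d)$. The numbers $t$, $r(t)$, and $\lambda$ are bounded away from zero. Taking $\theta=0$ gives $\Delta_2=o(d)$, and hence $\Delta\to0$ by Step 1 and (6.10). Taking arbitrarily small fixed $\theta>0$ gives $S-S_*=o(d)$. Since $S$ is of order $d$, we conclude that $S_*/S\to1$.

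**Step 3: The converse.** We use the following lemma, proved in Appendix A.2. Note that $n-D(Z)$ does not change when $\mathbb R^n$ is embedded in a larger Euclidean space.

**Lemma 6.3.** *Suppose that $L=\bar L=d$ and $\Delta\le\theta^3$ with $0<\theta\le1/10$. After enlarging the ambient space if necessary, there are vectors $\psi_k'$ such that $\sum_k[-\psi_k',\psi_k']$ is a rotation of $[-1,1]^J\times\{0\}$ and*
$$|J-d|\le C\theta d,\qquad\sum_k\|\psi_k-\psi_k'\|\le C\sqrt\theta\,d,$$
*where $C$ is a numerical constant.*

Let $Z'=\sum_k[-\psi'_k,\psi'_k]$ and let $h=g-\Pi_{\tau Z'}(g)$. This residual is odd and $1$-Lipschitz. The Poincaré inequality thus gives $\mathbb E|\langle y,h\rangle|\le\|y\|$ for every fixed $y$. Inserting $h$ into (6.4) for $\tau Z$, we obtain
$$D(\tau Z)\ge D(\tau Z')-2\tau\sum_k\|\psi_k-\psi_k'\|.$$
If $\Delta\to0$, we may let $\theta\to0$. Then, uniformly in $\tau\ge0$,
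$$D(\tau Z)\ge n-d+d\,\varphi(\tau)-o(d)(1+\tau^2).$$
If also $S_*/S\to1$, Lemma 6.1(2) and the continuity of $\Phi$ give
$$U\ge n-d\,\Phi\big(S/L-o(1)\big)-o(d)=\mathcal M-o(d).$$
Finally, $U\le n$ and Lemma 6.1(1) imply $\delta\ge U-4\sqrt n\ge\mathcal M-o(d)$. ∎

## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.2

Let $H=f/\bar F=t+1/\ell$. Differentiation gives
$$H'=H/\ell,\qquad\ell'=\ell^2-\ell H=\ell^2-t\ell-1.$$
Tail integrals of log-concave functions are log-concave. Hence $a$ and $\varphi$ are log-concave, which means that $\bar F^2\ge af$ and $2a^2\ge\bar F\varphi$. Equivalently,
$$t\ell+1\le\ell^2\le t\ell+2. \tag{A.1}$$
In particular, $t<H\le\ell$, $0\le\ell'\le1$, and $\ell(1)\le2$. Also $\ell(0)=\sqrt{\pi/2}$.

Put
$$\eta=-\frac{p'}p=\frac1t-\frac fF=\frac1t\,\mathbb E\big[\gamma^2\,\big|\,|\gamma|\le t\big].$$
Since $f$ is decreasing, $0\le\eta\le t/3$. Thus $p$ is decreasing, and $1/p\ge\max\{\sqrt{\pi/2},t\}$.

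(1) We have $T'/T=\ell/2-\eta>0$.

(2) For $t\le1$, we have $\ell-1/p\le\ell-\ell(0)\le t$, so $\kappa\le t/F(t)\le1/F(1)$. For $t\ge1$, we have $\ell-1/p\le\ell-t\le\ell(1)-1\le1$, so $\kappa\le1/F(t)\le1/F(1)$.

(3) For a function $y(t)$, the chain rule gives $d^2y/da^2=(y''+Hy')/\bar F^2$. If $y=a^{3/2}b$, then
$$y''+Hy'=a^{3/2}\,\mathcal Lb,\qquad\mathcal Lb:=b''-(3\ell-H)b'+\tfrac34\ell^2b.$$
We must show that $\mathcal L(1/p+\ell-\theta F)>0$, and we treat the three terms separately.

First, $(1/p)'=\eta/p$, and
$$(1/p)''=\frac{\eta'+\eta^2}p=\frac f{pF}(t-2\eta)\ge0.$$
Use $\eta\le t/3=(H-1/\ell)/3$, then $H\le\ell$ and $1/p\ge5/4$, to get
$$\mathcal L(1/p)\ge\frac1p\Big(\frac13\big(\tfrac32\ell-H\big)^2+1-\frac H{3\ell}\Big)\ge\frac54\Big(\frac{\ell^2}{12}+\frac23\Big)\ge\frac{\ell^2}{10}+\frac56 .$$

Second, $\ell''=(2\ell-H)\ell'-H$. Together with (A.1), this gives
$$\mathcal L\ell=\ell^2H-H-\tfrac14\ell^3=t\ell^2+(\ell-H)-\tfrac14\ell^3\ge\tfrac34t\ell^2-\tfrac12\ell .$$
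The quadratic $\ell^2/10-\ell/2+5/6$ has negative discriminant. Hence
$$\mathcal L(1/p+\ell)>\tfrac34t\ell^2. \tag{A.2}$$

Third,
$$\mathcal LF=\tfrac34\ell^2F-(3\ell-1/\ell)f.$$
If $t\ge1$, then $\theta F(t)\le F(t)/F(1)\le t$, so $\theta\mathcal LF\le\frac34t\ell^2$. If $t\le1$, then $1\le\ell\le2$ and $F(t)\le f(0)\le\frac53f(t)$. In this case
$$\mathcal LF\le f\cdot\big(\tfrac54\ell^2-3\ell+1/\ell\big)<0,$$
because the bracket is convex in $\ell$ and negative at $\ell=1$ and $\ell=2$. In both cases, (A.2) proves the claim. ∎

### A.2 Proof of Lemma 6.3

All implicit constants are numerical. Write $c(B)=\sum_{k\in B}c_k$ for the weight of a set $B\subset\Lambda$, and define
$$B_k=\{l:\rho_{kl}^2\ge1-\theta\},\qquad\omega_k=\sum_{l\notin B_k}c_l\rho_{kl}^2\le\frac{\mu_k-\nu_k}\theta.$$
Call $k$ *good* if $\omega_k\le\theta$ and $|\mu_k-1|\le\theta$. By (6.10) and Markov's inequality, the other indices have total weight at most $3\theta d$. For good $k$,
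$$1-2\theta\le c(B_k)\le\frac{1+\theta}{1-\theta}.$$

Choose a maximal family of good indices $k_1,\dots,k_J$ whose sets $B_{k_j}$ are disjoint, and call these sets *clusters*. The sine of the angle between lines is a metric. By maximality, every good $l$ therefore satisfies $\rho_{lk_j}^2\ge1-4\theta\ge1/2$ for some $j$. The good indices outside all clusters thus have weight at most $2\sum_j\omega_{k_j}\le2\theta J$. Since $J(1-2\theta)\le d$, the clusters cover all but $O(\theta d)$ of the weight, and $J=d+O(\theta d)$.

Pairs within a common cluster contribute at least $J(1-2\theta)^2(1-4\theta)=d-O(\theta d)$ to the sum $\sum_{k,l}c_kc_l\rho_{kl}^2=d$. Pairs from different clusters therefore contribute $O(\theta d)$. From each cluster, independently select one vector $y_j=u_k$ with probability $c_k/c(B_{k_j})$. For some outcome, the matrix $Y=[y_1,\dots,y_J]$ satisfies
$$\|Y^{\mathsf T}Y-I\|_F^2=O(\theta d).$$

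Enlarge the ambient dimension to at least $J$. The polar decomposition of $Y$ then provides orthonormal vectors $o_1,\dots,o_J$ with
$$\sum_j\|y_j-o_j\|^2=\|(Y^{\mathsf T}Y)^{1/2}-I\|_F^2\le\|Y^{\mathsf T}Y-I\|_F^2.$$
By Cauchy–Schwarz, $\sum_j\|y_j-o_j\|=O(\sqrt\theta\,d)$.

For $k\in B_{k_j}$, let $\epsilon_k=\operatorname{sign}\langle u_k,y_j\rangle$, so that $\|u_k-\epsilon_ky_j\|=O(\sqrt\theta)$. Set
$$\psi_k'=\frac{\epsilon_kc_k}{c(B_{k_j})}\,o_j,$$
and set $\psi_k'=0$ outside the clusters. Then $\sum_k[-\psi_k',\psi_k']=\sum_j[-o_j,o_j]$. Adding the preceding estimates gives $\sum_k\|\psi_k-\psi_k'\|=O(\sqrt\theta\,d)$. ∎

## References

- [ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).
- [ALW20] D. Amelunxen, M. Lotz, J. Walvin. Effective condition number bounds for convex regularization. arXiv:1707.01775.
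- [Bal91] K. Ball. Shadows of convex bodies. *Trans. Amer. Math. Soc.* 327 (1991).
- [CENR11] E. J. Candès, Y. C. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31 (2011).
- [CRT06] E. J. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* 52 (2006).
- [CX15] J.-F. Cai, W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4 (2015). arXiv:1301.6791.
- [DHA19] S. Daei, F. Haddadi, A. Amini. Living near the edge: a lower-bound on the phase transition of total variation minimization. arXiv:1909.03392.
- [DHAL19] S. Daei, F. Haddadi, A. Amini, M. Lotz. On the error in phase transition computations for compressed sensing. arXiv:1806.10583.
- [Don06] D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory* 52 (2006).
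- [FM14] R. Foygel, L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inf. Theory* 60 (2014).
- [GKM21] M. Genzel, G. Kutyniok, M. März. ℓ¹-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.* 52 (2021). arXiv:1710.04952.
- [GMS22] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.
- [HS11] D. Hug, R. Schneider. Reverse inequalities for zonoids and their application. *Adv. Math.* 228 (2011).
- [KR15] M. Kabanava, H. Rauhut. Analysis ℓ₁-recovery with frames and Gaussian measurements. arXiv:1306.1356.
- [KRZ15] M. Kabanava, H. Rauhut, H. Zhang. Robust analysis ℓ₁-recovery from Gaussian measurements and total variation minimization. arXiv:1407.7402.
- [Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978).
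- [LYZ04] E. Lutwak, D. Yang, G. Zhang. Volume inequalities for subspaces of $L_p$. *J. Differential Geom.* 68 (2004).
- [NDEG13] S. Nam, M. E. Davies, M. Elad, R. Gribonval. The cosparse analysis model and algorithms. *Appl. Comput. Harmon. Anal.* 34 (2013).
- [TD23] R. Takbiri, S. Daei. Distribution-aware ℓ₁ analysis minimization. arXiv:2212.13582.
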